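# Minimax rates for the functional component of a partially linear model with singular conditional covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levine (2015) identified $n^{-\alpha/(2\alpha+q)}$ as the minimax rate for the functional component of a partially linear model, under fixed and random designs alike, when the linear covariate $X$ has a nonsingular covariance given the nonparametric covariate $U\in[0,1]^q$. We find the rate when this covariance vanishes, so that $X=h(U)$. We take $h$ scalar, with non-integer Lipschitz index $\rho<\alpha$ and no smoother than that in $L_2$ at any scale. The errors are Gaussian, and the slope and intercept are bounded. For both pointwise and $L_2$ risk, the minimax rate is $n^{-\alpha/(2\alpha+q)}+n^{-(\alpha-\rho)/D}$. If $\alpha\ge q/2$, then $D=2\alpha$. If $\alpha<q/2$, then $D=q$ on a grid, $D=2\alpha$ for a uniform random design with $h$ known, and $D$ takes an explicit intermediate value for a uniform random design with $h$ unknown. This gives the exact range in which the classical rate survives, and shows that a random design can beat every deterministic design by a power of $n$.

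**Key words and phrases:** Partially linear model, functional component, minimax rate, singular conditional covariance, spatial confounding, random design, U-statistic.

## 1. Introduction

The two components of a partially linear model can usually be separated because the linear covariate keeps varying when the nonparametric one is held fixed. In some applications it does not. If $U$ is a location and $X$ is the elevation there, then $X$ is a function of $U$. Its effect can still be separated from an unknown spatial trend if $X$ is rougher than the trend.

We consider the model

$$Y_i=a+\beta X_i+f(U_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $U_i\in[0,1]^q$, $X_i$ is scalar, and $f$ belongs to the Lipschitz ball $\Lambda^\alpha(M)$ and integrates to zero. Building on Brown, Levine and Wang (2014), Levine (2015) obtained for $f$ the classical rate $n^{-\alpha/(2\alpha+q)}$ of Stone (1982), both on a grid and under a random design. In the random design case he assumes that $h(U)=\mathbb E(X|U)$ has Lipschitz index $\rho$ and that $\Sigma_*=\mathbb E\operatorname{Var}(X|U)$ is nonsingular. A similar nonsingularity condition is imposed on the grid.

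We determine how far these conclusions extend to $\Sigma_*=0$, that is, to $X_i=h(U_i)$. If $h$ is as smooth as $f$, the model is not identifiable. We therefore assume that $h$ has smoothness exactly $\rho<\alpha$, in the sense of (2.1) below, with $\rho$ not an integer. For Gaussian errors and bounded $a$ and $\beta$, we prove that the minimax rate for $f$, at a point and in $L_2$, is

$$\psi_n(D)=n^{-\alpha/(2\alpha+q)}+n^{-(\alpha-\rho)/D}. \tag{1.2}$$

With $\tau=\max(\rho-1,0)$, the value of $D$ is as follows.

| Design | $\alpha\ge q/2$ | $\alpha<q/2$ |
|---|---|---|
| Grid, $h$ known or unknown | $2\alpha$ | $q$ |
| Uniform random, $h$ unknown | $2\alpha$ | $q(\alpha+q/2+\tau)/(q+\tau)$ |
| Uniform random, $h$ known | $2\alpha$ | $2\alpha$ |

"Unknown" means that $h$ is seen only through $X_1,\dots,X_n$. For a known $h$, the lower bound at a point $U_0$ requires $h(U_0)\ne\int h$.

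For example, if $q=2$, $\alpha=1/2$ and $\rho=3/8$, the classical rate $n^{-1/6}$ is replaced by $n^{-1/16}$, $n^{-1/12}$ and $n^{-1/8}$, respectively.

The closest earlier work concerns spatial confounding. The idea of identifying $\beta$ from the fine scales of $X$ appears in Paciorek (2010) and Guan et al. (2023). Datta and Stein (2025) study when the slope between two Gaussian random fields can be estimated consistently from local differences. In a different direction, Yu, Levine and Cheng (2019) show how a large number of linear covariates slows the estimation of $f$. To our knowledge, the rates (1.2) have not been obtained before.

For a fixed design, the risk for a linear functional is governed by a modulus of continuity (Donoho (1994); Armstrong, Kolesár and Kwon (2020)), and our grid result essentially evaluates that modulus. The main contribution is the second row of the table. There we use two ideas of Robins et al. (2008, 2009): U-statistics on more than $n$ cells, and mixtures that agree on cells containing one observation. Shen, Gao, Witten and Han (2020) use related ideas to separate fixed and random designs in variance estimation. What is special here is that $h$ is observed without noise. The fine structure of $h$ must therefore be concealed by other parts of $h$ itself, and this produces the change of exponent at $\rho=1$.

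All our estimators have the same form. We choose a statistic $S(R)$, linear in a response vector $R$, that correlates $R$ with the fluctuations of $X$ at a small scale $s$. We let $\hat\beta$ be $S(Y)/S(X)$ truncated to $[-1,1]$, with $\hat\beta=0$ if $S(X)=0$. We then apply a linear smoother $T$ to the residuals:

$$\hat f=T[Y-\hat\beta X]-\int T[Y-\hat\beta X]. \tag{1.3}$$

On the grid, $\hat\beta$ is a partial residual estimator of the kind studied by Speckman (1988).

Section 2 treats deterministic designs and Section 3 the random design.

## 2. Optimal rates under a deterministic design

Let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma$. The ball $\Lambda^\gamma(M)$ consists of the functions whose partial derivatives up to order $\lfloor\gamma\rfloor$ are bounded by $M$, with those of order $\lfloor\gamma\rfloor$ Hölder continuous with exponent $\gamma-\lfloor\gamma\rfloor$ and constant $M$. We write $|\varphi|_\gamma$ for the least such $M$.

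Fix $0<\rho<\alpha$ with $\rho$ not an integer, and put $r=\lceil\alpha\rceil+1$. All polynomials below have degree at most $r$. For dyadic $t=2^{-j}\le1$, partition $[0,1]^q$ into dyadic cubes $J$ of side $t$, with lower corners $u_J$. Let $\Pi_t$ be the $L_2$ projection onto the functions that are polynomial on each of these cubes, and let $e_t(\varphi)=\|\varphi-\Pi_t\varphi\|_2$. Our class of covariates is

$$\mathcal H=\{h\in\Lambda^\rho(M):\ e_t(h)\ge\kappa t^\rho\text{ for all dyadic }t\le 1\}. \tag{2.1}$$

This is an $L_2$ version of the self-similarity condition of Giné and Nickl (2010). Throughout, $0<\kappa\le\kappa_0M$, where $\kappa_0=\kappa_0(\alpha,\rho,q)>0$ is defined after Lemma 2.2. Note that $\|h-\int h\|_2\ge\kappa$ for $h\in\mathcal H$.

We observe $(U_i,X_i,Y_i)$ from (1.1) with $X_i=h(U_i)$. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design. The upper bounds use only their mean and variance. The parameter set is

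$$\Theta=\{(a,\beta,f):\ |a|\le1,\ |\beta|\le1,\ f\in\Lambda^\alpha(M),\ \textstyle\int f=0\}.$$

Let $d$ be either the $L_2$ distance or the distance at a fixed point $U_0\in[0,1]^q$. For $\mathcal G\subset\mathcal H$, put

$$\mathcal R_n(\mathcal G)=\inf_{\hat f}\ \sup_{h\in\mathcal G}\ \sup_{\Theta}\ \big(\mathbb E\,d^2(\hat f,f)\big)^{1/2}.$$

Thus $\mathcal G=\{h\}$ means that $h$ is known. We call $h$ *nondegenerate* if $d(h,\int h)>0$, which is automatic for the $L_2$ distance.

Constants $c,C$ may change from line to line and depend only on $\alpha,\rho,q,M,\kappa,\sigma$. In pointwise lower bounds for a single $h$, they may also depend on $h$ and $U_0$. We always take $n$ sufficiently large.

We use four standard facts, in which $\gamma\in\{\rho,\alpha\}$.

**(F1)** On a cube of side $t$, a function $\varphi$ is uniformly within $C|\varphi|_\gamma t^\gamma$ of its Taylor polynomial. Hence $e_t(\varphi)\le C|\varphi|_\gamma t^\gamma$.

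**(F2)** Let $h\in\Lambda^\rho(M)$, let $P$ be a polynomial, and suppose that $Z=h-P$ is bounded by $Ct^\rho$ on a cube of side $t$. Then, on that cube,
$$|Z(u)-Z(v)|\le C't^\rho(\|u-v\|/t)^{\min(\rho,1)}.$$
This follows by subtracting the Taylor polynomial of $h$ and using the equivalence of norms on polynomials.

**(F3)** Let the functions $K_j$, $j\in\mathbb Z^q$, be supported in a fixed bounded set and have bounded $\Lambda^\gamma$ norms on $\mathbb R^q$. Then $|\sum_jK_j(\cdot/t-j)|_\gamma\le Ct^{-\gamma}$ for $t\le1$.

**(F4)** For $h\in\Lambda^\rho(M)$ and $s\le1$ there is $h_s$ with $\|h-h_s\|_\infty\le Cs^\rho$ and $|h_s|_\alpha\le Cs^{\rho-\alpha}$. It is obtained by extending $h$ to $\mathbb R^q$ and convolving with a smooth kernel with vanishing moments.

For lower bounds we use the Hellinger distance, $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Its square is subadditive over products and is at most the $\chi^2$ divergence. It cannot decrease when more variables are revealed. For Gaussian vectors with means $\mu,\mu'$ and covariance $\sigma^2I$, it satisfies $d_H^2\le\|\mu-\mu'\|^2/(4\sigma^2)$.

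We use Le Cam's method in the following form (Tsybakov (2009), Chapter 2). Take two priors on $\mathcal G\times\Theta$ such that every $f$ in the support of one is at distance at least $\Delta$ from every $f$ in the support of the other. If the resulting laws of the data satisfy $d_H^2\le1/4$, then $\mathcal R_n(\mathcal G)\ge\Delta/4$.

The first lemma reduces each upper bound to moment calculations.

**Lemma 2.1.** *Suppose that, for a nonrandom number $A\ge cs^{2\rho}$,*

$$\mathbb E(S(X)-A)^2+\mathbb E\,S(Y-\beta X)^2\le Cs^{2\alpha+2\rho}. \tag{2.2}$$

*Suppose also that, uniformly in $u$, $|\mathbb E\,T[X](u)|\le C$ and*

$$\operatorname{Var}T[X](u)+\mathbb E\big(T[Y-\beta X](u)-a-f(u)\big)^2\le Cn^{-2\alpha/(2\alpha+q)}. \tag{2.3}$$

*Then the estimator (1.3) satisfies*
$$\sup_u\mathbb E(\hat f(u)-f(u))^2\le C\big(n^{-2\alpha/(2\alpha+q)}+s^{2(\alpha-\rho)}\big).$$

*Proof.* On the event $S(X)\ge A/2$ we have $|\hat\beta-\beta|\le2|S(Y-\beta X)|/A$. By Chebyshev's inequality the complementary event has probability at most $Cs^{2(\alpha-\rho)}$, and $|\hat\beta-\beta|\le2$ always. Hence $\mathbb E(\hat\beta-\beta)^2\le Cs^{2(\alpha-\rho)}$. Now write

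$$T[Y-\hat\beta X]=T[Y-\beta X]-(\hat\beta-\beta)\,\mathbb ET[X]-(\hat\beta-\beta)(T[X]-\mathbb ET[X]).$$

It follows that $T[Y-\hat\beta X]$ estimates $a+f$ with the stated mean squared error at every point. By Jensen's inequality, its integral estimates $a$ with the same accuracy. □

Next we construct members of $\mathcal H$. Let $u^1$ be the first coordinate of $u$, and consider the Weierstrass function

$$w(x)=\sum_{k\ge0}2^{-k\rho}\cos(2\pi2^kx).$$

Let $w_s$ be the sum of the terms with $2^{-k}>s$. Since $\rho$ is not an integer, the norms $|w|_\rho$ and $|w_s|_\rho$ are bounded. Also $\|w-w_s\|_\infty\le Cs^\rho$ and $|w_s|_\alpha\le Cs^{\rho-\alpha}$. Define

$$h_0(u)=w(u^1)+12(1+2\|w\|_\infty)\|u-U_0\|^2,$$

and define $h_{0,s}$ in the same way with $w_s(u^1)$ in place of $w(u^1)$. The quadratic term ensures that $\int h_0-h_0(U_0)\ge1$.

Fix a smooth $\chi$, supported in $(0,1)^q$ and equal to one on $[1/4,3/4]^q$. For a dyadic cube $I$ of side $s$ and a real number $z_I$, put

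$$\chi_I(u)=\chi\big((u-u_I)/s\big),\qquad W_I(u)=w\big((u^1-u_I^1)/s+z_I\big).$$

**Lemma 2.2.** *There are positive constants $c_0,C_0,\delta_0$, depending only on $\alpha,\rho,q$, with the following property. Let $\mathcal I$ contain at least half of the dyadic cubes of side $s$. Let the $z_I$ be arbitrary, let $|y_I|\le\|w\|_\infty$, and let $G$ satisfy $|G|_\rho\le\delta_0$ and $|G|_\alpha\le s^{\rho-\alpha}$. Then*

$$h^*=h_{0,s}+G+\phi,\qquad \phi=s^\rho\sum_{I\in\mathcal I}\chi_I\,(W_I+y_I), \tag{2.4}$$

*satisfies $|h^*|_\rho\le C_0$ and $e_t(h^*)\ge c_0t^\rho$ for all dyadic $t\le 1$. The same bounds hold for $h_0$.*

*Proof.* The bound on $|h^*|_\rho$ follows from (F3). For the lower bound, we first show that

$$\int_J\big(w(u^1)-P(u)\big)^2du\ge c_w^2t^{2\rho+q} \tag{2.5}$$

for some $c_w>0$, every polynomial $P$, and every axis-parallel cube $J\subset\mathbb R^q$ of dyadic side $t\le1$.

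Choose a power of two $L>r$ with $\sum_{i\ge1}2^{i\rho}\sin^L(\pi2^{-i-1})\le1/4$. Let $2^{-k}=t/L$, and let $\nabla$ be the forward difference in $u^1$ with step $2^{-k-1}$. The operator $\nabla^L$ annihilates $P$ and all terms of $w$ with index above $k$. It multiplies term $k$ by $2^L$, and it multiplies the amplitude of term $k-i$ by $2^L\sin^L(\pi2^{-i-1})$.

Let $J'$ be the lower half of $J$ in the first coordinate. It contains a whole number of periods of term $k$. Therefore

$$2^L\|w-P\|_{L_2(J)}\ge\|\nabla^Lw\|_{L_2(J')}\ge2^L2^{-k\rho}\,(2^{-1/2}-1/4)\,|J'|^{1/2}.$$

This proves (2.5), and hence $e_t(h_0)\ge c_wt^\rho$.

Take $\delta_0$ small and let $B\ge4$ be a large power of two. For $t\ge Bs$, (F1) gives

$$e_t(h^*)\ge c_wt^\rho-Cs^\rho-C\delta_0t^\rho\ge c_wt^\rho/2.$$

For $t\le s/B$, apply a rescaled form of (2.5) to the dyadic cubes of side $t$ inside the sets $u_I+s[1/4,3/4]^q$, $I\in\mathcal I$. These have total volume at least $2^{-q-1}$. Since $|h_{0,s}+G|_\alpha\le Cs^{\rho-\alpha}$, we get

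$$e_t(h^*)\ge2^{-(q+1)/2}c_wt^\rho-Cs^{\rho-\alpha}t^\alpha\ge ct^\rho.$$

For $s/B<t<Bs$, monotonicity gives $e_t(h^*)\ge e_{s/B}(h^*)\ge cB^{-2\rho}t^\rho$. □

We set $\kappa_0=c_0/C_0$ and $\lambda=M/C_0$. Then $\lambda h^*$ and $\lambda h_0$ belong to $\mathcal H$, and $\lambda h_0$ is nondegenerate.

**Theorem 2.3.** *Let $D=\max(2\alpha,q)$. Under the assumptions of this section, the following hold for both distances.*

1. *On the grid $\{1/m,\dots,1\}^q$ with $n=m^q$, we have $\mathcal R_n(\mathcal H)\asymp\psi_n(D)$. Moreover, $\mathcal R_n(\{h\})\asymp\psi_n(D)$ for every nondegenerate $h\in\mathcal H$.*
2. *For every deterministic design of $n$ points, $\mathcal R_n(\mathcal H)\ge cn^{-(\alpha-\rho)/D}$.*

**Remark 2.4.** On the grid, the classical rate therefore holds if and only if
$$\rho\le\frac{\alpha\min(q,2\alpha)}{2\alpha+q}.$$

*Proof of Theorem 2.3.*

**1. The upper bound.** Let $I$ be a dyadic cube of side $s\ge1/m$. Suppose that on $I$ we have $|\varphi|\le1$ and $|\varphi(u)-\varphi(v)|\le(\|u-v\|/s)^\gamma$, with $0<\gamma\le1$. Comparing a Riemann sum with its integral gives

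$$\Big|\frac1n\sum_{U_i\in I}\varphi(U_i)-\int_I\varphi\Big|\le Cs^q(ms)^{-\gamma}. \tag{2.6}$$

Apply this to squares of polynomials. Once $ms$ exceeds a large constant, it gives
$$\sup_IP^2\le C(ns^q)^{-1}\sum_{U_i\in I}P(U_i)^2.$$

Let $T_s[R]$ be the least squares polynomial fit to $R$ on each cube. By the last inequality, the weights that $T_s[R](u)$ puts on the $R_i$ have sum of squares at most $C/(ns^q)$. Their absolute values thus have a bounded sum. Since $T_s$ reproduces polynomials, (F1) gives $\|T_s[\varphi]-\varphi\|_\infty\le C|\varphi|_\gamma s^\gamma$ for $\gamma\in\{\rho,\alpha\}$. Hence $T=T_t$ with $t\asymp n^{-1/(2\alpha+q)}$ satisfies (2.3).

Let $s$ be the least dyadic number above $\max(n^{-1/(2\alpha)},B/m)$, for a large constant $B$. Then $s\asymp n^{-1/D}$. Put
$$Z=h-T_s[X],\qquad S(R)=\frac1n\sum_iZ(U_i)R_i.$$
The values $Z(U_i)$ are observable, and $|Z|\le Cs^\rho$. By orthogonality of residuals, (F2) and (2.6),

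$$S(X)=\frac1n\sum_iZ(U_i)^2\ge e_s(h)^2-Cs^{2\rho}B^{-\min(\rho,1)}\ge\kappa^2s^{2\rho}/2.$$

Since $S$ annihilates piecewise polynomials, $|S(a+f)|\le Cs^{\alpha+\rho}$. Also $\operatorname{Var}S(\varepsilon)\le Cs^{2\rho}/n\le Cs^{2\alpha+2\rho}$. So (2.2) holds with $A=S(X)$, and Lemma 2.1 gives the upper bound.

**2. The classical term.** Take $\beta=0$ and a dyadic $t\asymp n^{-1/(2\alpha+q)}$. For the pointwise distance, compare the regression functions $0$ and $\mu=ct^\alpha K((\cdot-U_0)/t)$, where $K$ is a smooth bump with $K(0)=1$. For the second one take $a=\int\mu=O(t^{\alpha+q})$ and $f=\mu-a$. The separation is of order $t^\alpha$, and $d_H^2\le Cc^2nt^{2\alpha+q}\le1/4$ for small $c$.

For the $L_2$ distance, take a smooth $K\ne0$ supported in $(0,1)^q$ with integral zero, and set
$$f_\omega=ct^\alpha\sum_J\omega_JK((\cdot-u_J)/t),\qquad\omega_J\in\{0,1\}.$$
Changing one $\omega_J$ again gives $d_H^2\le1/4$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\omega$ has a worst-case expected number of errors of order $t^{-q}$. This gives the lower bound $ct^\alpha$. Both arguments also apply to the uniform random design.

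**3. The term $n^{-(\alpha-\rho)/(2\alpha)}$.** Let $h^\circ$ be any function with $|h^\circ|_\alpha\le Cs^{\rho-\alpha}$. For $|b|=c_1s^{\alpha-\rho}$, define

$$\theta(b,h^\circ)=(a,\beta,f)=\Big(-b\textstyle\int h^\circ,\ \ b,\ \ -b\,(h^\circ-\int h^\circ)\Big). \tag{2.7}$$

This lies in $\Theta$ when $c_1$ is small. Its regression function is $b(h-h^\circ)$.

Let $h\in\mathcal H$ be nondegenerate. Take $s=n^{-1/(2\alpha)}$ and $h^\circ=h_s$ from (F4), and compare (2.7) with the zero parameter. Since $h^\circ\to h$ uniformly, $d(f,0)\ge c|b|$. For any design, fixed or random,
$$d_H^2\le Cnb^2s^{2\rho}=Cc_1^2.$$
Hence $\mathcal R_n(\{h\})\ge cn^{-(\alpha-\rho)/(2\alpha)}$. Taking $h=\lambda h_0$ gives the same bound for $\mathcal H$.

**4. The term $n^{-(\alpha-\rho)/q}$.** On the grid, take $s=1/m$ and
$$h^\circ=h_s+\sum_i(h-h_s)(U_i)\,K\big((\cdot-U_i)/s\big),$$
where $K$ is smooth, supported in $(-1,1)^q$, and $K(0)=1$. By (F3) and (F4), $|h^\circ|_\alpha\le Cs^{\rho-\alpha}$ and $\|h^\circ-h\|_\infty\le Cs^\rho$. Since $h^\circ=h$ on the grid, (2.7) and the zero parameter give the same law of the data. Their separation is of order $s^{\alpha-\rho}$.

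For an arbitrary deterministic design, let $s$ be the largest dyadic number with $s^{-q}\ge2n$. Let $\mathcal I$ consist of the cubes of side $s$ that contain no design point. Take $h=\lambda h^*$ from (2.4), with $G=0$ and $z_I=y_I=0$, and take $h^\circ=\lambda h_{0,s}$. Again $h^\circ=h$ at all design points, and $h^\circ\to\lambda h_0$ uniformly. The same comparison completes the proof. □

## 3. Optimal rates under a random design

We keep the assumptions of Section 2, but now $U_1,\dots,U_n$ are independent and uniform on $[0,1]^q$. Let $\ell$ be the largest dyadic number not exceeding $n^{-1/q}$, and put

$$\tau=\max(\rho-1,0),\qquad D_*=\max\Big\{2\alpha,\ \frac{q(\alpha+q/2+\tau)}{q+\tau}\Big\}.$$

Then $D_*=2\alpha$ if $\alpha\ge q/2$, and $2\alpha<D_*<q$ otherwise. In both cases, $s\asymp n^{-1/D_*}$ satisfies

$$ns^{2\alpha}\asymp\max(1,\ell/s)^{q+2\tau}. \tag{3.1}$$

We begin with the upper bounds.

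**Theorem 3.5.** *Under the uniform random design and for both distances, $\mathcal R_n(\mathcal H)\le C\psi_n(D_*)$. Moreover, $\mathcal R_n(\{h\})\le C\psi_n(2\alpha)$ for every $h\in\mathcal H$.*

*Proof.* The kernel $\Pi_t(u,v)$ is bounded by $Ct^{-q}$ and vanishes unless $u$ and $v$ lie in the same cube of side $t$. Both $R=X$ and $R=Y-\beta X$ have the form $R_i=\mu(U_i)+\epsilon_i$, where $\mu$ is bounded and $\epsilon_i$ is $0$ or $\varepsilon_i$. The smoother

$$T[R](u)=\frac1n\sum_i\Pi_t(u,U_i)R_i$$

has mean $\Pi_t\mu(u)$ and variance at most $C/(nt^q)$. By (F1), it satisfies (2.3) for $t\asymp n^{-1/(2\alpha+q)}$. It remains to verify (2.2).

Let $Q=\Pi_{s/B}-\Pi_s$, which is an orthogonal projection. For a sufficiently large power of two $B$, (2.1) and (F1) give

$$A:=\|Qh\|_2^2=e_s(h)^2-e_{s/B}(h)^2\asymp s^{2\rho},\qquad|\langle Qh,a+f\rangle|\le e_s(h)e_s(f)\le Cs^{\alpha+\rho}.$$

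It is therefore enough to construct $S$ such that, for both responses,

$$\mathbb ES(R)=\langle Qh,\mu\rangle,\qquad\operatorname{Var}S(R)\le Cs^{2\alpha+2\rho}. \tag{3.2}$$

**1. Known $h$.** The statistic $S(R)=n^{-1}\sum_i(Qh)(U_i)R_i$ has the required mean and has variance at most $Cs^{2\rho}/n$. Take $s\asymp n^{-1/(2\alpha)}$.

**2. Unknown $h$.** Take a dyadic $s\asymp n^{-1/D_*}$, and set aside $\lceil n/2\rceil$ observations as a pilot sample. Call a dyadic cube *full* if each of its $B_1^q$ congruent subcubes contains a pilot point. By equivalence of norms, we can fix $B_1$ so that the supremum of $|P|$ on a full cube is at most twice its maximum over the pilot points there, for every polynomial $P$.

For each cube $I$ of side $s$, let $J$ be the smallest full dyadic cube containing $I$, and let $t_I$ be its side. Let $P_I$ minimize $\max|X_i-P(U_i)|$ over the pilot points in $J$. Comparison with the Taylor polynomial gives $\sup_J|h-P_I|\le Ct_I^\rho$. If there is no such $J$, put $t_I=1$ and $P_I=0$.

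Define $Z=h-P_I$ on $I$. Then $QZ=Qh$, and the values $Z(U_i)$ are observable. By (F2), the oscillation of $Z$ on $I$ is at most $Cv_I$, where $v_I=s^\rho(t_I/s)^\tau$. For dyadic $t\ge s$ we have $\mathbb P(t_I>t)\le C\exp(-cnt^q)$. Consequently,

$$\mathbb Ev_I^2\le Cs^{2\rho}\max(1,\ell/s)^{2\tau}. \tag{3.3}$$

With the remaining $N$ observations, define

$$S(R)=-\frac1{2N(N-1)}\sum_{i\ne k}Q(U_i,U_k)\,\big(Z(U_i)-Z(U_k)\big)\,(R_i-R_k).$$

The kernel $Q$ is symmetric and annihilates constants. Given the pilot sample, the mean of $S(R)$ is therefore $\langle QZ,\mu\rangle=\langle Qh,\mu\rangle$, which does not depend on that sample.

A summand vanishes unless $U_i$ and $U_k$ lie in the same cube $I$. In that case it is bounded by $Cs^{-q}v_I(1+|\epsilon_i|+|\epsilon_k|)$. Put $\bar v^2=s^q\sum_Iv_I^2$. Given the pilot sample, a summand has second moment at most $Cs^{-q}\bar v^2$, and its conditional expectation given observation $i$ has second moment at most $C\bar v^2$. Hoeffding's variance formula and (3.3) give

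$$\operatorname{Var}S(R)\le C\,\mathbb E\bar v^2\Big(\frac1n+\frac1{n^2s^q}\Big)\le\frac{Cs^{2\rho}}n\max(1,\ell/s)^{q+2\tau}.$$

By (3.1), this proves (3.2). □

For the matching lower bound when $\rho>1$, we need to show that a close pair of observations carries little information if the local value and gradient of $h$ are uncertain. Let $p$ be the density on $\mathbb R^{q+1}$ whose coordinates are independent, each with density $\cos^2(\pi x/2)$ on $[-1,1]$.

**Lemma 3.6.** *Let $\zeta$, $\xi\sim p$ and $\varepsilon\sim N(0,\sigma^2I_2)$ be independent. Let $\mu(\zeta)\in\mathbb R^2$ and $x(\zeta)\in\mathbb R^{q+1}$ satisfy $\mathbb E\mu=0$, $\|\mu\|\le\eta\le\sigma$ and $\|x\|\le\Delta$. Then the laws $P_\pm$ of $(\xi+x(\zeta),\ \pm\mu(\zeta)+\varepsilon)$ satisfy*

$$d_H^2(P_+,P_-)\le C\eta^2(\Delta^2+\eta^2).$$

*Proof.* We may take $\sigma=1$. Put $V=\xi+x(\zeta)$, and let $P_0$ be the law of $(V,\varepsilon)$. Let $\mu,\mu'$ be conditionally independent draws from the law of $\mu(\zeta)$ given $V$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

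$$\chi^2(P_\pm,P_0)=\mathbb Ee^{\langle\mu,\mu'\rangle}-1\le\mathbb E\|\mathbb E(\mu|V)\|^2+\eta^4.$$

Write $p_\zeta=p(\cdot-x(\zeta))$ and $\bar p=\mathbb Ep_\zeta$, and let $\tilde\zeta$ be an independent copy of $\zeta$. Because $\mathbb E\mu=0$, the Cauchy–Schwarz inequality gives, pointwise,

$$\|\mathbb E[\mu(\zeta)p_\zeta]\|^2=\|\mathbb E[\mu(\zeta)(p_\zeta-p_{\tilde\zeta})]\|^2\le4\eta^2\,\bar p\ \mathbb E\big(\sqrt{p_\zeta}-\sqrt{p_{\tilde\zeta}}\big)^2.$$

Divide by $\bar p$ and integrate over $\{\bar p>0\}$. Since $\sqrt p$ has a square integrable weak gradient, we obtain $\mathbb E\|\mathbb E(\mu|V)\|^2\le C\eta^2\Delta^2$. The triangle inequality for $d_H$ completes the proof. □

We can now prove the main result.

**Theorem 3.7.** *Under the uniform random design and for both distances:*

1. *$\mathcal R_n(\{h\})\asymp\psi_n(2\alpha)$ for every nondegenerate $h\in\mathcal H$;*
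2. *$\mathcal R_n(\mathcal H)\asymp\psi_n(D_*)$.*

**Remark 3.8.** For a known nondegenerate $h$, the classical rate holds if and only if $\rho\le\alpha q/(2\alpha+q)$. For unknown $h$, it holds if and only if $(\alpha-\rho)/D_*\ge\alpha/(2\alpha+q)$. When $\alpha<q/2$ and $\alpha\le2$, the latter condition is simply $\rho\le\alpha/2$. If $\alpha<q/2$ and $\rho>2\alpha^2/(2\alpha+q)$, then $\mathcal R_n(\mathcal H)$ is smaller by a power of $n$ under the random design than under any deterministic design.

*Proof of Theorem 3.7.* The upper bounds are given by Theorem 3.5. Steps 2 and 3 in the proof of Theorem 2.3 give the lower bound $c\psi_n(2\alpha)$. It remains to show that
$$\mathcal R_n(\mathcal H)\ge cs^{\alpha-\rho}$$
when $\alpha<q/2$ and $s\asymp n^{-1/D_*}$ is dyadic. In this case $s/\ell\to0$.

**1. The priors.** For every cube $I$ of side $s$, draw $z_I$ and $z_I'$ independently and uniformly from $[0,1]$, and put $y_I=w(z_I')$. Since $w$ has period one,

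$$W_I(u)\text{ and }y_I\text{ are independent and identically distributed for each fixed }u. \tag{3.4}$$

As functions of $u$, however, $W_I$ is rough and $y_I$ is constant. Define

$$\phi=s^\rho\sum_I\chi_I(W_I+y_I),\qquad\nu=s^\rho\sum_I\chi_I(W_I-y_I).$$

If $\rho<1$, put $G=0$. If $\rho>1$, fix a smooth $\tilde\chi$, equal to one on $[0,1]^q$ and supported in $(-1,2)^q$. For a dyadic cube $J$ of side $t$, write $3J=u_J+t(-1,2)^q$. Draw independent vectors $\xi_J\sim p$, and put

$$G(u)=\delta\sum_{s\le t\le\ell}\ell^{\rho-\alpha}t^\alpha\sum_{J\text{ of side }t}\tilde\chi\Big(\frac{u-u_J}t\Big)\Big\langle\xi_J,\Big(1,\frac{u-u_J}t\Big)\Big\rangle,$$

where $t$ runs over dyadic numbers. By (F3),

$$|G|_\rho\le C\delta\sum_t(t/\ell)^{\alpha-\rho}\le C\delta,\qquad|G|_\alpha\le C\delta\,\ell^{\rho-\alpha}\big(1+\log(\ell/s)\big)\le C\delta s^{\rho-\alpha}.$$

Also $\|G\|_\infty\le C\ell^\rho$. Fix $\delta$ small enough for Lemma 2.2. Then, for every realization,
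$$h=\lambda(h_{0,s}+G+\phi)\in\mathcal H.$$

Put $h^\circ=h-\lambda\nu$. Since $\phi-\nu=2s^\rho\sum_I\chi_Iy_I$, we have $|h^\circ|_\alpha\le Cs^{\rho-\alpha}$. Our two priors are the laws of $(h,\theta(\pm b,h^\circ))$, where $b=c_1s^{\alpha-\rho}$ and $\theta$ is defined in (2.7).

We have $h^\circ\to\lambda h_0$ uniformly in $u$ and in the realization. The functional components under the two priors are therefore
$$\mp b\lambda\big(h_0-\textstyle\int h_0+o(1)\big),$$
and they are separated by at least $cb$. The observations are

$$X_i=h(U_i),\qquad Y_i=\pm b\lambda\nu(U_i)+\varepsilon_i.$$

Put $\eta=Cc_1s^\alpha$, with $C$ chosen so that $|b\lambda\nu|\le\eta/2$. Let $\mathbb P_\pm$ be the two laws of the data. We shall prove that

$$d_H^2(\mathbb P_+,\mathbb P_-)\le C\eta^2\,n^2s^q\,(s/\ell)^{2\tau}. \tag{3.5}$$

Since $n\ell^q\le1$, (3.1) shows that the right side is at most $Cc_1^2$. Le Cam's method then gives the theorem.

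**2. The case $\rho<1$.** Condition on the design, and let $N_I$ be the number of design points in $I$. Under either prior, the observations in different cubes are independent.

If $N_I=1$, exchanging $W_I(U_i)$ and $y_I$ preserves $X_i$ and reverses the sign of $\nu(U_i)$. By (3.4), such a cube has the same law under both priors.

If $N_I\ge2$, revealing $(z_I,z_I')$ bounds the cube's contribution to $d_H^2$ by $C\eta^2N_I$. Since $\mathbb E\sum_IN_I\mathbf 1\{N_I\ge2\}\le n^2s^q$, (3.5) follows.

**3. The case $\rho>1$: reduction to independent cubes.** Condition again on the design. Call $I$ a *pair cube* if $N_I=2$ and $3I$ contains no further design point. For a pair cube, let $J_I\supset I$ be the largest dyadic cube of side at most $\ell$ such that $3J_I$ contains only these two points. Denote its side by $t_I$.

Reveal all the vectors $\xi_J$ except the $\xi_{J_I}$. The revealed variables have the same law under both priors. The cubes $J_I$ are distinct, and $\xi_{J_I}$ affects only the two observations in $I$. So the observations in different cubes are again conditionally independent, and cubes with $N_I=1$ again contribute zero.

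Consider the cubes with $N_I\ge2$ that are not pair cubes. For each design point in such a cube, $3I$ contains at least two other design points. By the bound $C\eta^2N_I$, their expected total contribution is at most

$$C\eta^2n^3s^{2q}\le C\eta^2n^2s^q(s/\ell)^q.$$

This is within the bound (3.5), because $2\tau<2\alpha<q$.

**4. The case $\rho>1$: pair cubes.** Fix a pair cube $I$ with points $U_i,U_k$. Write $J=J_I$, $t=t_I$ and $\zeta=(z_I,z_I')$.

On $I$, the function $\phi$ is bounded by $Cs^\rho$ and has Lipschitz constant at most $Cs^{\rho-1}$. Hence it agrees at $U_i$ and $U_k$ with an affine function whose gradient is parallel to $U_i-U_k$ and has norm at most $Cs^{\rho-1}$. Write this affine function as
$$\delta\ell^{\rho-\alpha}t^\alpha\big\langle x(\zeta),(1,(u-u_J)/t)\big\rangle.$$
Since $t\ge s$,

$$\|x(\zeta)\|\le\frac{Cts^{\rho-1}}{\ell^{\rho-\alpha}t^\alpha}=C(s/\ell)^\tau(\ell/t)^{\alpha-1}.$$

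The cutoff $\tilde\chi((u-u_J)/t)$ equals one on $J$. Given the revealed variables, $(X_i,X_k)$ is thus a function of $\xi_J+x(\zeta)$, and it is the same function under both priors. The vector $\mu(\zeta)=b\lambda(\nu(U_i),\nu(U_k))$ has norm at most $\eta$, and it has mean zero by (3.4). By Lemma 3.6, the cube contributes at most

$$C\eta^2\big\{(s/\ell)^{2\tau}(\ell/t)^{2\alpha-2}+\eta^2\big\}\le C\eta^2(s/\ell)^{2\tau}(\ell/t)^{2\alpha-2}.$$

Here we used $\alpha>1$ and $\eta\le Cs^\alpha\le C(s/\ell)^\tau$.

If $t_I=t<\ell$, then $3J'$ contains a third design point, where $J'$ is the parent of $J_I$. The expected number of pair cubes with $t_I=t$ is therefore at most
$$n^2s^q\cdot n(6t)^q\le Cn^2s^q(t/\ell)^q.$$
The last bound also holds for $t=\ell$, by counting all pairs. The expected total contribution of the pair cubes is thus at most

$$C\eta^2n^2s^q(s/\ell)^{2\tau}\sum_{s\le t\le\ell}(t/\ell)^{q+2-2\alpha}.$$

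The sum is bounded because $2\alpha<q$. This proves (3.5) and the theorem. □

The estimators in this section use the known uniform design density, and their tuning depends on the constants of the classes. We have not determined the rate for an unknown design density.
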